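\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\overline{\mu}}
\newcommand{\pf}{\noindent{\it Proof.} }

\title{Exact Uniqueness Classes for Optimal Multi-Modes Switching
with Risk of Default in Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

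\begin{document}
\maketitle

\begin{abstract}
We consider the system of variational inequalities of infinite horizon
optimal switching with default. The switching costs are positive, and the
state is a diffusion with Lipschitz, possibly degenerate, coefficients which
do not depend on the mode. Contrary to what has been asserted, viscosity
solutions of polynomial growth need not be unique, however large the discount
rate. We determine exactly when they are unique for all profits and default
costs. The critical growth exponent is the least cost, in discounted time plus
entropy per unit of logarithmic distance, at which a feedback can drive an
open set of states to infinity, locally uniformly. Hence uniqueness in the
whole polynomial class depends neither on the discount rate nor on the
switching costs. The criterion is made explicit in dimension one, for bounded
uniformly elliptic noise, and for affine dynamics. Under an integrability
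condition on the data we describe all solutions of polynomial growth. Finally,
uniqueness is algorithmically undecidable, already for linear dynamics with
rational coefficients driven by one Brownian motion.
\end{abstract}

\noindent{\bf AMS Classification subjects}: 49L25; 60G40; 93E20; 35B53; 03D35.
\medskip

\noindent{\bf Keywords}: Optimal switching; Default; Viscosity solutions;
Uniqueness classes; Relative entropy; Moment Lyapunov exponents;
Undecidability.

\section{Introduction}

The subject of this paper is the system with inter-connected obstacles
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\min\{v_i-\cM_iv,\ rv_i-\A v_i-\psi_i\}=0\quad\mbox{in }\R^k,
\qquad i\in{\cal I}=\{1,\dots,m\},\\[1mm]
\cM_iv:=\max\limits_{j\ne i}(v_j-g_{ij})\vee(-F_i).
\end{array}\right.
\end{equation}
Here $r>0$, and $\A$ is the generator of a diffusion
$dX=b(X)dt+\sigma(X)dB$ with Lipschitz coefficients. The data $\psi_i$,
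$g_{ij}>0$ and $F_i\ge0$ are continuous and of polynomial growth.

To see where the system comes from, think of a power plant with $m$ operating
modes, exposed to market factors $X$. In mode $i$ it earns $\psi_i(X_t)$ per
unit of time. At any moment the owner may pay $g_{ij}(X_t)$ to pass to mode
$j$, or pay $F_i(X_t)$ to close the plant for good. She maximizes her expected
profit, discounted at rate $r$, over an unlimited horizon. Dynamic programming
leads to (\ref{sys}). Before using this system to price the plant, one has to
answer two questions:

$(i)$ does it single out one solution of polynomial growth?

$(ii)$ if it does not, what are the other solutions?
\medskip

The finite horizon problem has a well developed theory, see \cite{DHP,EH,HM}
and, with default, \cite{DH,ADPS}. In infinite horizon, particular models have
been solved in closed form \cite{DP,ZOD}. General uniqueness proofs rely on a
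Lyapunov function, which is available when $r$ is large compared with a
prescribed order of growth \cite{Ph}.

Our starting point is the work of El Asri \cite{E2}. Its Theorem 6 states that
(\ref{sys}) has at most one continuous solution of polynomial growth, for
every Lipschitz diffusion and every $r>0$. This statement is false. Take
$k=1$, $b=0$, $\sigma(x)=x$, $\psi_i=F_i=0$ and $g_{ij}=1$. If $\beta>1$
solves $\beta(\beta-1)=2r$, then
\[
v_1(x)=\dots=v_m(x)=c|x|^\beta
\]
is a solution for every $c\ge0$. These are the speculative terms familiar from
real options \cite{DP}. The proof in \cite{E2} assumes that the difference of
two solutions attains its supremum. The same functions solve the system
without default, for which uniqueness in this class is asserted in
\cite{E1,EFO} under a lower bound on $r$.

The other works closest to ours concern one linear equation. For nondegenerate
operators, Berestycki and Rossi \cite{BR} gave a sufficient condition and a
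necessary condition for the maximum principle in unbounded domains, in terms
of two generalized principal eigenvalues. Maillard and Tough \cite{MaT}
related these eigenvalues to the survival of branching processes and showed
that they can differ. Thus one should not expect Lyapunov functions to give a
sharp answer to $(i)$. To our knowledge no condition on the dynamics was known
to be necessary and sufficient. We obtain the following results.
\medskip

\noindent{\it The uniqueness class.} Let $Y$ be the diffusion with an
additional drift $\sigma(Y_t)a_t$, and consider
\begin{equation}\label{ratio}
\limsup_{t\to\infty}\ \frac{rt+\frac12\int_0^t|a_s|^2ds}{\log(e+|Y_t|)}.
\end{equation}
Among functions which are $O(1+|x|^\mu)$, the comparison principle holds for
all $\psi_i,F_i$ when $\mu$ is below the least value of (\ref{ratio}), and
fails for some $\psi_i,F_i$ when $\mu$ is above it. The same is true for
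uniqueness of continuous solutions, if one only admits feedbacks which work
locally uniformly on an open set (Theorem \ref{main}). So the validity of the
statement of \cite{E2} is a property of $(b,\sigma)$ alone.

\noindent{\it The other solutions.} Under an integrability condition, which
bounded data always satisfy, the solutions of polynomial growth are in
bijection with the nonnegative solutions of $\A h=rh$ of polynomial growth
(Theorem \ref{all}).

\noindent{\it Explicit criteria.} The criterion becomes an integral test when
$k=1$, a deterministic control problem when the noise is bounded and uniformly
elliptic, and a condition on norms when $b$ and $\sigma$ are affine (Theorems
\ref{one}, \ref{add}, \ref{aff}).

\noindent{\it Undecidability.} No algorithm decides uniqueness for linear
$b,\sigma$ with rational entries in arbitrary dimension, even if
$\psi_i=F_i=0$ and $g_{ij}=1$ (Theorem \ref{und}).
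\medskip

The proof of Theorem \ref{main} uses Doob's transform, F\"ollmer's drift
\cite{Fo} and Fleming's logarithmic transformation \cite{FS}. Its first part
is a diffusion analogue of the duality between flows and cutsets behind Lyons'
branching number \cite{Ly}. Other borrowed ideas are credited where they
occur.

Section 2 contains the assumptions and definitions. Section 3 reduces
uniqueness to one linear inequality, and Section 4 proves the main theorem.
Section 5 describes the set of solutions. Section 6 treats dimension one and
bounded noise, and Section 7 treats affine dynamics.

\section{Assumptions and formulation of the problem}

Let $k,d,m\ge1$ and $r>0$. Put $\jb x=(e^2+|x|^2)^{1/2}$, so that
$\log\jb x\ge1$. For $\mu>0$ let $\Pi_\mu$ be the class of functions $f$ on
$\R^k$ such that $|f|/\jb\cdot^\mu$ is bounded, and let
$\Pi=\bigcup_\mu\Pi_\mu$. The following assumptions are in force throughout.
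They cover the infinite horizon setting of \cite{E2}.
\medskip

{\bf H1}: $b:\R^k\to\R^k$ and $\sigma:\R^k\to\R^{k\times d}$ are Lipschitz.

{\bf H2}: for $i\ne j$, $g_{ij}\in\Pi$ is continuous and strictly positive.

{\bf H3}: $\psi_i,F_i\in\Pi$ are continuous, and $F_i\ge0$.
\medskip

Let $X^x$ solve $dX=b(X)dt+\sigma(X)dB$, $X_0=x$, and set
\[
\A=\tfrac12\mathrm{Tr}(\sigma\sigma^*D^2)+b\cdot D,\qquad
P_tf(x)=\E f(X^x_t),\qquad T_t=e^{-rt}P_t .
\]
For every real $p$ we have $\A\jb\cdot^p\le C_p\jb\cdot^p$, and therefore
\begin{equation}\label{mom}
P_t\jb\cdot^p\le e^{C_pt}\jb\cdot^p .
\end{equation}
If $f\in\Pi$ is continuous, or upper semicontinuous (usc), so is
$(t,x)\mapsto P_tf(x)$.

\begin{defi}
An $m$-tuple $v$ of usc functions is a subsolution of (\ref{sys}) if, whenever
$\varphi\in C^2$ and $v_i-\varphi$ has a local maximum at $x$,
\[
\min\{v_i(x)-\cM_iv(x),\ rv_i(x)-\A\varphi(x)-\psi_i(x)\}\le0 .
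\]
Supersolutions are defined with lower semicontinuous functions, local minima
and the reverse inequality. A solution is a continuous $m$-tuple which is
both.
\end{defi}

\begin{defi}
Fix $b,\sigma,r,m$ and $(g_{ij})$. Uniqueness holds in a class of functions
if, for all $(\psi_i,F_i)$ satisfying {\bf H3}, system (\ref{sys}) has at most
one solution with components in that class. Comparison holds in the class if,
for all such data, every subsolution in the class lies below every
supersolution in the class.
\end{defi}

Differential inequalities are understood in the viscosity sense. We shall use
the following classical fact \cite{Li}.

\begin{lem}\label{lin}
Let $f\in\Pi$ be continuous and $w\in\Pi$ be usc. Then $rw-\A w\le f$ if and
only if $w\le T_tw+\int_0^tT_sf\,ds$ for all $t\ge0$.
\end{lem}

\pf The ``if'' part follows from Dynkin's formula for test functions.
Conversely, let $\phi\in\Pi$ be continuous with $\phi\ge w$. The function
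$T_t\phi+\int_0^tT_sf\,ds$ solves $\partial_tu+ru-\A u=f$, and $w$ is a
subsolution of this equation. Add $\eps e^{\lambda t}\jb x^q$ to the solution,
with $q$ and then $\lambda$ large, and apply \cite[Theorem 8.2]{CIL} on large
balls. Let $\eps\downarrow0$, and then $\phi\downarrow w$. $\Box$

\section{Reduction to a linear inequality}

\begin{lem}\label{diff}
If $u\in\Pi^m$ is a subsolution and $v\in\Pi^m$ a supersolution of
(\ref{sys}), then $w=\max_i(u_i-v_i)^+$ satisfies $w\le T_tw$ for all $t\ge0$.
\end{lem}

\pf Note first that $v_i\ge\cM_iv$ at every point $x$. Indeed, the minimum
points $x_n$ of $v_i+n|\cdot-x|^2$ on a closed ball around $x$ tend to $x$. We
have $v_i(x)\ge v_i(x_n)\ge\cM_iv(x_n)$ for large $n$, and $\cM_iv$ is lower
semicontinuous.

By Lemma \ref{lin} it suffices to prove $rw\le\A w$. Let $w-\varphi$ have a
strict local maximum, equal to $0$, at $x_0$. If $w(x_0)=0$, then $\varphi$
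has a local minimum at $x_0$ and $\A\varphi(x_0)\ge0$.

Suppose $w(x_0)>0$. Among the indices with $(u_i-v_i)(x_0)=w(x_0)$, choose $i$
for which $u_i(x_0)$ is largest. At $x_0$ we have $u_i>v_i\ge-F_i$. If
$u_i\le u_j-g_{ij}$ at $x_0$, then $u_j-v_j\ge u_i-v_i$ and $u_j>u_i$ there,
against the choice of $i$. Hence $u_i(x_0)>\cM_iu(x_0)$.

Let $(x_\eps,y_\eps)$ maximize $u_i(x)-v_i(y)-\varphi(x)-|x-y|^2/(2\eps)$ near
$(x_0,x_0)$. By \cite[Proposition 3.7]{CIL}, as $\eps\to0$ both points tend to
$x_0$, $|x_\eps-y_\eps|^2/\eps\to0$, $u_i(x_\eps)\to u_i(x_0)$ and
$v_i(y_\eps)\to v_i(x_0)$. Since $\cM_iu$ is usc,
$u_i(x_\eps)>\cM_iu(x_\eps)$ for small $\eps$. So both differential
inequalities are available, and \cite[Theorem 3.2]{CIL} with {\bf H1} gives
\[
r\big(u_i(x_\eps)-v_i(y_\eps)\big)-\A\varphi(x_\eps)\le
\psi_i(x_\eps)-\psi_i(y_\eps)+C|x_\eps-y_\eps|^2/\eps .
\]
In the limit $rw(x_0)\le\A\varphi(x_0)$. $\Box$
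\medskip

Let
\[
\cS_\mu=\{w\in\Pi_\mu:\ w\mbox{ is usc},\ w\ge0,\ w\not\equiv0,\ T_1w\ge w\}.
\]
For $w\in\cS_\mu$ put $\widetilde w=\max_{0\le s\le1}T_sw$. Then
\begin{equation}\label{tilde}
\widetilde w\in\cS_\mu,\qquad \A\widetilde w\ge r\widetilde w,\qquad
\widetilde w\mbox{ is continuous if $w$ is.}
\end{equation}
Indeed, given $t\ge0$ and $s'\in[0,1]$, choose $s\in[0,1]$ such that $t+s-s'$
is a nonnegative integer. Then $T_t\widetilde w\ge T_{t+s}w\ge T_{s'}w$, so
$T_t\widetilde w\ge\widetilde w$.

\begin{pro}\label{red}
Comparison holds in $\Pi_\mu$ if and only if $\cS_\mu$ is empty. Uniqueness
holds in $\Pi_\mu$ if and only if $\cS_\mu$ contains no continuous function.
When uniqueness fails, it fails with $F_i=0$ and some $\psi_i\le0$ in
$\Pi_\mu$.
\end{pro}

\pf Both conditions are sufficient by Lemma \ref{diff}. Let $w\in\cS_\mu$. For
$\psi_i=F_i=0$, the tuple $(\widetilde w,\dots,\widetilde w)$ is a subsolution
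and $0$ is a supersolution, so comparison fails.

If $w$ is continuous, put $u=\int_0^1T_sw\,ds$ and $\psi=w-T_1w\le0$. Then
$u\ge0$, $u\not\equiv0$ and $u=T_tu+\int_0^tT_s\psi\,ds$, so $ru-\A u=\psi$.
For $\psi_i=\psi$ and $F_i=0$, the tuple $(u,\dots,u)$ is a solution. So is
$0$, which corresponds to immediate default. $\Box$

\section{Uniqueness of the viscosity solution in infinite horizon}

\begin{defi}
A steering consists of a filtered probability space with a $d$-dimensional
Brownian motion $W$, a progressive process $a$ with
$\int_0^t|a_s|^2ds<\infty$ a.s.\ for all $t$, and a continuous adapted process
$Y$, with $Y_0$ deterministic, such that
\begin{equation}\label{steer}
dY_t=\big(b(Y_t)+\sigma(Y_t)a_t\big)dt+\sigma(Y_t)dW_t .
\end{equation}
Its cost is $K_t=rt+\frac12\int_0^t|a_s|^2ds$. We denote by $\lmu(r)$ the
infimum of the $\nu>0$ such that, for some steering,
$\limsup_{t\to\infty}K_t/\log\jb{Y_t}\le\nu$ with positive probability.
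\end{defi}

\begin{defi}
A feedback is a locally Lipschitz map $\alpha:O\to\R^d$ on a nonempty open set
$O$, such that for each $x\in O$ the solution $Y^x$ of (\ref{steer}) with
$a_t=\alpha(Y_t)$ and $Y_0=x$ exists and stays in $O$ for all times. We denote
by $\umu(r)$ the infimum of the $\nu>0$ such that, for some feedback and every
compact ${\cal K}\subset O$,
\begin{equation}\label{unif}
\lim_{t_0\to\infty}\ \sup_{x\in\cal K}\
\Pb\big[K^x_t>\nu\log\jb{Y^x_t}\mbox{ for some }t\ge t_0\big]=0 .
\end{equation}
\end{defi}

As usual $\inf\emptyset=\infty$. Clearly $\lmu(r)\le\umu(r)$.

\begin{theo}\label{main}
Assume {\bf H1} and {\bf H2}, and let $\mu>0$.
\begin{itemize}
\item[$(i)$] Comparison holds in $\Pi_\mu$ if $\mu<\lmu(r)$, and fails if
$\mu>\lmu(r)$.
\item[$(ii)$] Uniqueness holds in $\Pi_\mu$ if $\mu<\umu(r)$, and fails if
$\mu>\umu(r)$.
\item[$(iii)$] If $P_1$ is strong Feller, for instance if $\sigma\sigma^*$ is
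everywhere invertible, then $\lmu(r)=\umu(r)$.
\end{itemize}
\end{theo}

To construct feedbacks we need smooth subsolutions. The next lemma combines
sup-convolution, a commutation estimate of the kind used in \cite{MiT}, and
Richberg's gluing method \cite{Ri}.

\begin{lem}\label{smooth}
Let $w\ge0$ be continuous with $\A w\ge rw$, let $O=\{w>0\}$ and $0<r'<r$.
There is $\phi\in C^\infty(O)$ such that $w\le\phi\le2w$ and
$\A\phi\ge r'\phi$ on $O$.
\end{lem}

\pf {\it Local approximation.} We claim that for each ball $\cB$ and
$\delta>0$ there is a smooth $\chi$ with
\begin{equation}\label{loc}
|\chi-w|\le\delta,\qquad\A\chi\ge rw-\delta\qquad\mbox{on }\cB.
\end{equation}
Take balls $\cB\Subset\cB'\Subset\cB''$, and for $x\in\cB'$ let $w^\eps(x)$ be
the maximum of $w(y)-|x-y|^2/(2\eps)$ over $y\in\overline{\cB''}$. As
$\eps\to0$, uniformly on $\cB'$, we have $w^\eps\to w$ and $|x-y|^2/\eps\to0$
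for the maximizers $y$. The function $u=w^\eps+|x|^2/(2\eps)$ is convex and
Lipschitz.

Let $w^\eps$ be twice differentiable at $x$, with gradient $p=(y-x)/\eps$, and
let $Q>D^2w^\eps(x)$ be a symmetric matrix. For small $\xi,\eta$, the
inequality $w(y+\eta)\le w^\eps(x+\xi)+|x+\xi-y-\eta|^2/(2\eps)$ gives
\[
w(y+\eta)\le w(y)+p\cdot\eta+\tfrac12\big[Q\xi\cdot\xi+|\xi-\eta|^2/\eps\big].
\]
As $Q>-I/\eps$, the bracket is minimized by a $\xi$ which is linear in $\eta$.
The minimum is a quadratic form $Q'\eta\cdot\eta$. Testing $w$ at $y$, and
writing $\sigma_l$ for the columns of $\sigma$, we get
\[
rw(y)\le\tfrac12\sum_lQ'\sigma_l(y)\cdot\sigma_l(y)+b(y)\cdot p
\le\tfrac12\sum_lQ\sigma_l(x)\cdot\sigma_l(x)+b(x)\cdot p+C\frac{|x-y|^2}\eps .
\]
Let $Q\downarrow D^2w^\eps(x)$. We can thus fix $\eps$ so that
$|w^\eps-w|\le\delta/2$ and $\A w^\eps\ge rw-\delta/2$ a.e.\ in $\cB'$.

Put $f=rw-\delta/2+\A(|x|^2/(2\eps))$. The singular part of the measure $D^2u$
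is nonnegative, so $\frac12\mathrm{Tr}(\sigma\sigma^*D^2u)\ge f-b\cdot Du$ as
measures. Denote by a subscript $h$ the mollification at scale $h<1$. For
$|x-z|\le h$, {\bf H1} gives
$\sigma\sigma^*(x)\ge(1-\sqrt h)\sigma\sigma^*(z)-Ch^{3/2}I$. Also $D^2u\ge0$,
and $\Delta u_h\le C/h$ because $u$ is Lipschitz. Hence, on $\cB$,
\[
\tfrac12\mathrm{Tr}(\sigma\sigma^*D^2u_h)\ge(1-\sqrt h)(f-b\cdot Du)_h-C\sqrt h
=f-b\cdot Du_h+o(1)
\]
uniformly as $h\to0$. So $\chi=(w^\eps)_h$ satisfies (\ref{loc}) for small
$h$.

{\it Gluing.} Choose $c\in(0,1)$ with $r-c\ge r'(1+c)$. Take balls
$\cB_j'\Subset\cB_j\Subset O$ such that the $\cB_j'$ cover $O$ and the $\cB_j$
are locally finite in $O$. Let $\theta_j$ be smooth with values in $[-1,1]$,
equal to $1$ on $\cB_j'$ and to $-1$ outside a compact subset of $\cB_j$.
Choose $\eta_j>0$ with $\eta_j(2+|\A\theta_j|)\le cw$ on $\cB_j$. Let $\chi_j$
satisfy (\ref{loc}) on $\cB_j$ with $\delta=\eta_j/4$, and put
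$\phi_j=\chi_j+\eta_j\theta_j$. Then $\A\phi_j\ge(r-c)w$ on $\cB_j$. Take
independent random variables $\zeta_j$ with a smooth density supported in
$[-\frac14,\frac14]$, and set
\[
\phi(x)=\E\max_{j:\,x\in\cB_j}\big(\phi_j(x)+\eta_j\zeta_j\big).
\]
The $j$-th term is at most $(1+c)w$. It is larger than $w$ on $\cB_j'$ and
smaller than $w$ where $\theta_j=-1$. Hence $w\le\phi\le(1+c)w$, and near a
point $x_0$ only the indices with $x_0\in\cB_j$ matter. Thus locally
$\phi=H(\phi_{j_1},\dots,\phi_{j_n})$, where $H$ is smooth and convex, with
nonnegative partial derivatives of sum $1$. Therefore
$\A\phi\ge\sum_l\partial_lH\,\A\phi_{j_l}\ge(r-c)w\ge r'\phi$. $\Box$
\medskip

\noindent{\it Proof of Theorem \ref{main}.} For a steering and $\eps>0$ put
\[
L_t=\int_0^ta\cdot dW+\frac12\int_0^t|a|^2ds,\qquad
R_\eps=\sup_t\Big(\Big|\int_0^ta\cdot dW\Big|-\frac\eps2\int_0^t|a|^2ds\Big).
\]
The maximal inequality for exponential supermartingales gives
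\begin{equation}\label{R}
\Pb[R_\eps>y]\le2e^{-\eps y},\qquad\mbox{and we have}\qquad
|rt+L_t-K_t|\le\eps K_t+R_\eps .
\end{equation}
Moreover, for Borel $f\ge0$ and integers $n\ge0$,
\begin{equation}\label{gir}
\E\big[e^{L_n-L_{n+1}}f(Y_{n+1})\,\big|\,\cF_n\big]\le P_1f(Y_n).
\end{equation}
To see this, switch $a$ off at the time $\tau_j$ when $\int_n^t|a|^2ds$
reaches $j$. Girsanov's theorem gives (\ref{gir}) with the additional factor
${\bf 1}_{\{\tau_j>n+1\}}$ on the left. Then let $j\to\infty$.

By Proposition \ref{red}, parts $(i)$ and $(ii)$ follow from the four steps
below.
\medskip

\noindent{\bf Step 1:} {\it if $\cS_\mu\ne\emptyset$, then $\lmu(r)\le\mu$.}

Let $w\in\cS_\mu$ and $w(x)>0$. Realize $X=X^x$ on the canonical Wiener space
and put
\[
Z_n=\prod_{j=0}^{n-1}\frac{w(X_{j+1})}{P_1w(X_j)},
\]
the product being $0$ once a numerator has vanished. As $P_1w\ge e^rw$, this
is a well defined martingale of mean $1$. Let $(Z_t)$ be its continuous
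extension to real times. For $n\le t\le n+1$, on $\{Z_n>0\}$,
\begin{equation}\label{Zb}
Z_t=\frac{P_{n+1-t}w(X_t)}{P_1w(x)}\prod_{j=1}^n\frac{w(X_j)}{P_1w(X_j)}
\le Ce^{-rt}\jb{X_t}^\mu ,
\end{equation}
by (\ref{mom}). By continuity the bound holds a.s.\ for all $t$ at once.

Let $\Pb'$ be the probability with density $Z_n$ on each $\cF_n$. Write
$dZ=\Gamma\cdot dB$. Under $\Pb'$ the process $Z$ never vanishes. With
$a=\Gamma/Z$, Girsanov's theorem shows that $W=B-\int a\,ds$ is a
$\Pb'$-Brownian motion. So $Y=X$ is a steering under $\Pb'$, and
$L_t=\log Z_t$. From (\ref{R}) and (\ref{Zb}),
\[
(1-\eps)K_t\le\mu\log\jb{Y_t}+C+R_\eps .
\]
As $K_t\to\infty$ and $\eps$ is arbitrary,
$\limsup K_t/\log\jb{Y_t}\le\mu$, $\Pb'$-a.s.
\medskip

\noindent{\bf Step 2:} {\it if $\lmu(r)<\mu$, then $\cS_\mu\ne\emptyset$.}

There are $\nu<\mu$ and a steering such that, with positive probability,
$K_t\le\nu\log\jb{Y_t}$ for all large $t$. Put
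$\xi_n=e^{-rn-L_n}\jb{Y_n}^\mu$ and $\xi=\inf_{n\ge0}\xi_n$. On that event,
for small $\eps$,
\[
\log\xi_n\ge(\mu/\nu-1-\eps)K_n-R_\eps\to\infty .
\]
Hence $\E\xi>0$. Define $w_0=\jb\cdot^\mu$ and
$w_{j+1}=\min(\jb\cdot^\mu,T_1w_j)$. These continuous functions decrease to a
usc function $w$ with $0\le w\le\jb\cdot^\mu$ and $w\le T_1w$. By (\ref{gir})
and induction on $j$,
\[
e^{-rn-L_n}w_j(Y_n)\ge\E[\xi\,|\,\cF_n]\qquad\mbox{for all }n,j\ge0 .
\]
Thus $w(Y_0)\ge\E\xi>0$, and $w\in\cS_\mu$.
\medskip

\noindent{\bf Step 3:} {\it if $\cS_\mu$ contains a continuous function, then
$\umu(r)\le\mu$.}

By (\ref{tilde}) we may assume that this function $w$ satisfies $\A w\ge rw$.
Fix $r'<r$ and $\eps>0$ with $\kappa:=r'/r-\eps>0$. Take $O$ and $\phi$ from
Lemma \ref{smooth}, and put $\alpha=\sigma^*D\log\phi$. Let $Y=Y^x$ solve the
closed loop equation up to its lifetime $\zeta$ in $O$. By stopping, (\ref{R})
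remains valid on $[0,\zeta)$. It\^o's formula gives
$d\log\phi(Y)=(\A\phi/\phi)(Y)dt+dL$. So for $t<\zeta$,
\begin{equation}\label{chet}
\log\phi(x)+\kappa K_t-R_\eps\le\log\phi(Y_t)\le\mu\log\jb{Y_t}+C .
\end{equation}
By {\bf H1} we also have $\log\jb{Y_t}\le\log\jb x+Ct+C\sqrt{tK_t}+N_t$, where
$N$ is a local martingale with bracket at most $Ct$. Together with
(\ref{chet}), this shows that $Y$ is bounded on $[0,\zeta)$ when
$\zeta<\infty$. Moreover $2w(Y_t)\ge\phi(Y_t)\ge\phi(x)e^{-R_\eps}$. So on
$\{\zeta<\infty\}$ the path stays in a compact subset of $O$, which is
impossible. Hence $\alpha$ is a feedback.

Let $\nu>\mu/\kappa$ and $x\in\cal K$. If $K_t>\nu\log\jb{Y_t}$ for some
$t\ge t_0$, then (\ref{chet}) gives
$R_\eps\ge(\kappa-\mu/\nu)rt_0-C_{\cal K}$. Now (\ref{unif}) follows from
(\ref{R}). Finally, $\kappa$ can be taken arbitrarily close to $1$.
\medskip

\noindent{\bf Step 4:} {\it if $\umu(r)<\mu$, then $\cS_\mu$ contains a
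continuous function.}

Take a feedback which satisfies (\ref{unif}) with some $\nu<\mu$. Choose
$r<r''<r'$ and $\eps>0$ with $c:=\mu/\nu-r'/r-\eps>0$. Put
\[
\xi_n^x=e^{-r'n-L^x_n}\jb{Y^x_n}^\mu,\qquad
w(x)=\E\inf_{n\ge0}\xi^x_n\quad(x\in O),
\]
and $w=0$ outside $O$. Whenever $K^x_n\le\nu\log\jb{Y_n^x}$, we have
$\log\xi^x_n\ge crn-R^x_\eps$. By (\ref{unif}) and (\ref{R}),
$\inf_{n\ge n_0}\xi_n^x\to\infty$ in probability as $n_0\to\infty$, locally
uniformly in $x\in O$. As $\xi_0^x=\jb x^\mu$, it follows that
$0<w\le\jb\cdot^\mu$ on $O$, and that $w$ is the locally uniform limit on $O$
of $\E\min_{n\le n_0}\xi_n^x$. These functions are continuous, because the
closed loop coefficients are locally Lipschitz and the lifetime is infinite.
So $w$ is continuous on $O$. By the Markov property and (\ref{gir}),
\[
w(x)\le\E\inf_{n\ge1}\xi_n^x=\E\big[e^{-r'-L_1^x}w(Y_1^x)\big]
\le e^{-r'}P_1w(x),\qquad x\in O .
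\]

It remains to remove a possible jump on $\partial O$. Let $\chi_j\ge0$ be
continuous, compactly supported in $O$, not identically zero, and increasing
to ${\bf 1}_O$. As $j'\to\infty$ the continuous functions $P_1(\chi_{j'}w)$
increase to $P_1w$, which is strictly larger than $e^{r''}\chi_jw$ on the
compact support of $\chi_j$. So for each $j$ there is $j'$ with
$P_1(\chi_{j'}w)\ge e^{r''}\chi_jw$ everywhere. Iterating, we get continuous
functions $0\le f_n\le w$ with $f_0\not\equiv0$ and
$P_1f_{n+1}\ge e^{r''}f_n$. The function $u=\sum_{n\ge0}e^{(r-r'')n}f_n$ is
continuous, belongs to $\Pi_\mu$, and satisfies $P_1u\ge e^ru$.
\medskip

We turn to $(iii)$. The strong Feller property in the nondegenerate case is
classical \cite{SV2}. By truncation and (\ref{mom}), it implies that $T_1w$ is
continuous for $w\in\cS_\mu$. Also $T_1w\in\cS_\mu$. Steps 2 and 3 then give
$\umu(r)\le\lmu(r)$. $\Box$

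\begin{cor}\label{indep}
Uniqueness holds in $\Pi$ if and only if $\umu(1)=\infty$. Comparison holds in
$\Pi$ if and only if $\lmu(1)=\infty$. These properties do not depend on $r$,
$m$ or $(g_{ij})$. They are unchanged when $b$ is replaced by
$b+\sigma\theta$, where $\theta$ is bounded and locally Lipschitz and
$\sigma\theta$ is Lipschitz.
\end{cor}

\pf A change of $r$ multiplies $K_t$ by a factor bounded above and below. So
does the replacement of $a_t$ by $a_t-\theta(Y_t)$, which leaves $Y$ unchanged
when $b$ becomes $b+\sigma\theta$. $\Box$
\medskip

The last assertion says that such a market price of risk $\theta$ has no
influence on uniqueness.

\begin{rem}\rm
The two exponents can differ. In $\R^2=\mathbb C$ take $\sigma=0$ and
$b(z)=z^2/|z|$, with $b(0)=0$. On the positive real axis, orbits grow like
$e^t$. All other orbits are bounded: the negative axis is contracted, and
$|z|/|\sin\arg z|$ is conserved off the real axis. So $\lmu(r)=r$ and
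$\umu(r)=\infty$. Uniqueness holds in $\Pi$, although comparison fails.
\end{rem}

\section{The set of solutions}

We now fix the data and make an integrability assumption. Put
$\Psi=\max_i|\psi_i|$.
\medskip

{\bf H4}: the integral $U=\int_0^\infty T_t\Psi\,dt$ converges locally
uniformly and $U\in\Pi$. Moreover $T_tF_i\to0$ and $T_tg_{ij}\to0$ pointwise
as $t\to\infty$.
\medskip

Bounded data satisfy {\bf H4} for every $r>0$, and data in $\Pi_p$ satisfy it
for $r>C_p$. Under {\bf H4}, $U$ is continuous, $rU-\A U=\Psi$ and $T_tU\to0$.
Let $\cH$ be the cone of continuous functions $h\ge0$ in $\Pi$ with $\A h=rh$,
that is, $T_th=h$ for all $t$. The next theorem is a Riesz decomposition for
the system.

\begin{theo}\label{all}
Assume {\bf H1}--{\bf H4}. For each $h\in\cH$ there is exactly one solution
$v^h$ of (\ref{sys}) such that $|v^h_i-h|\le U$ for all $i$. The map
$h\mapsto v^h$ is an increasing bijection from $\cH$ onto the set of solutions
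of polynomial growth. Its inverse is $h=\lim_{t\to\infty}T_tv_i$, for any $i$.
In particular there is either one such solution or a continuum of them.
\end{theo}

\pf Let $u$ be a subsolution and $v$ a supersolution in $\Pi^m$ with
$u_i-v_i\le2U$. By Lemma \ref{diff}, $\max_i(u_i-v_i)^+\le2T_tU\to0$, so
$u\le v$. This gives the uniqueness of $v^h$ and its monotonicity in $h$.

The tuple with all components $h-U$ is a subsolution, and the one with all
components $h+U$ is a supersolution. The $i$-th equation is nonincreasing in
$v_j$ for $j\ne i$. So Perron's method for systems \cite{IK} yields a tuple
between them whose upper envelope is a subsolution and whose lower envelope is
a supersolution. By the first paragraph the two envelopes coincide. This
constructs $v^h$, and clearly $T_tv^h_i\to h$.

Conversely, let $v\in\Pi^m$ be a solution, and put $z=\max(0,v_1,\dots,v_m)$.
We claim that $rz-\A z\le\Psi$. At a point where $z=0$ this is immediate, as
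in Lemma \ref{diff}. At a point where $z=v_i>0$ we have $v_i>\cM_iv$, and the
claim follows from the subsolution property of $v_i$. Also
$rv_i-\A v_i\ge-\Psi$. By Lemma \ref{lin}, $T_t(z-U)$ is nondecreasing in $t$
and $T_t(v_i+U)$ is nonincreasing. Since
\[
0\le z-v_i\le F_i+\sum_{j\ne i}g_{ij},
\]
{\bf H4} shows that these families have a common finite limit $h$, the same
for all $i$. It is both an increasing and a decreasing limit of continuous
functions, so it is continuous. We have $h=\lim T_tz\ge0$ and
$v_i-U\le z-U\le h\le v_i+U$. Dominated convergence gives $T_th=h$. Thus
$h\in\cH$ and $v=v^h$. $\Box$

\begin{rem}\rm
The value functions of the switching problem lie between $-U$ and $U$. So the
only solution which can be the value of the plant is the smallest one, $v^0$.
The others carry a bubble $h$, the same in all modes. If $\umu(r)=\infty$,
then $\cH=\{0\}$. We do not claim the converse in general, since the data
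built in Proposition \ref{red} need not satisfy {\bf H4}. For affine dynamics
it is part of Theorem \ref{aff}.
\end{rem}

It follows that solvability for all data already forces uniqueness.

\begin{cor}\label{exist}
The following are equivalent.
\begin{itemize}
\item[$(a)$] For some $r$, $m$ and $(g_{ij})$, system (\ref{sys}) has a
solution of polynomial growth for all $(\psi_i,F_i)$ satisfying {\bf H3}.
\item[$(b)$] For all $p,\eps>0$ there are $C,q$ such that
$P_t\jb\cdot^p\le Ce^{\eps t}\jb\cdot^q$ for all $t\ge0$.
\item[$(c)$] For all $r$, $m$ and all data satisfying {\bf H2}--{\bf H3},
system (\ref{sys}) has exactly one solution of polynomial growth.
\end{itemize}
\end{cor}

\pf Assume $(a)$, and let $v$ be a solution for $F_i=0$ and
$\psi_i=\jb\cdot^{np}$, where $n\ge1$. Then $v_1\ge0$. Lemma \ref{lin} gives
$T_tv_1\le v_1$ and $v_1\ge\int_0^1T_s\psi_1\,ds\ge c\jb\cdot^{np}$, the last
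step by Jensen's inequality and (\ref{mom}) with exponent $-np$. Hence
$P_t\jb\cdot^p\le(P_t\jb\cdot^{np})^{1/n}\le(e^{rt}v_1/c)^{1/n}$, which gives
$(b)$. Under $(b)$, all data satisfy {\bf H4} and $\cH=\{0\}$, so Theorem
\ref{all} gives $(c)$. Finally $(c)$ implies $(a)$. $\Box$

\section{Two explicit criteria}

\subsection{In dimension one}

For $s\ge0$ put $\ell(s,\beta)=s+\beta$ if $\beta\ge0$, and
$\ell(s,\beta)=s^2/(s-\beta)$ if $\beta<0$. This is a Lipschitz function. Let
$\ell_\pm(y)=\ell\big(|\sigma(\pm y)|,\pm b(\pm y)\big)$.

\begin{theo}\label{one}
Let $k=1$. Uniqueness and comparison in $\Pi$ are equivalent. They fail if and
only if, for one of the two signs and some $x_0$, the function $\ell_\pm$ is
positive on $[x_0,\infty)$ and
\begin{equation}\label{test}
\int_{x_0}^x\frac{dy}{\ell_\pm(y)}=O(\log x)\qquad\mbox{as }x\to+\infty .
\end{equation}
\end{theo}

\pf Suppose that $\ell_+>0$ on $[x_0,\infty)$. There, put $q=1/\ell_+$,
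$z=|\sigma|q$ and $G_\kappa(x)=\exp(\kappa\int_{x_0}^xq)$. Where $b\ge0$ we
have $z\le1$ and $bq=1-z$. Where $b<0$ we have $q=1/|\sigma|+|b|/|\sigma|^2$,
so $z=1+|b|/|\sigma|$ and $bq=z(1-z)$. In both cases
$|\sigma|^2|q'|\le Cz$ a.e. Therefore
\[
\frac{\A G_\kappa}{\kappa G_\kappa}=\frac\kappa2z^2+(1-z)\max(1,z)+O(z)
\quad\mbox{a.e.},
\]
with $O(z)$ independent of $\kappa$. For $\kappa\le1$ the right side is
bounded above by a constant. For large $\kappa$ it is at least
$(\kappa/2-1)z^2-Cz+1\ge1/2$. So on $(x_0,\infty)$ we have
$\A G_\kappa\le rG_\kappa$ for small $\kappa>0$, and
$\A G_\kappa\ge rG_\kappa$ for large $\kappa$. As $G_\kappa$ is locally
$C^{1,1}$, mollification shows that these inequalities hold in the viscosity
sense.

If (\ref{test}) holds with the sign $+$, take $\kappa$ large. The function
equal to $G_\kappa-1$ on $[x_0,\infty)$ and to $0$ elsewhere is a continuous
element of some $\cS_\mu$, so uniqueness fails. The sign $-$ is symmetric.

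Suppose now that the condition fails for both signs. Let $w\ge0$ be usc, in
$\Pi$, with $\A w\ge rw$. On the right there are two cases.

\noindent{\bf Case 1:} $\ell_+$ has arbitrarily large zeros. At a zero $y$ we
have $\sigma(y)=0$ and $b(y)\le0$, so $(-\infty,y]$ is invariant. Hence each
$X^x$ is bounded above by a constant.

\noindent{\bf Case 2:} $\ell_+>0$ on $[x_0,\infty)$, and (\ref{test}) fails.
Take $\kappa$ small. Then $w(x_n)/G_\kappa(x_n)\to0$ along some
$x_n\to\infty$. Comparison on $[x_0,x_n]$ \cite[Theorem 3.3]{CIL} gives
$w\le w(x_0)+\eps G_\kappa$ there, for any $\eps>0$ and large $n$. So $w$ is
bounded on $[x_0,\infty)$.

The same alternative holds on the left. Thus $\sup_tP_tw(x)<\infty$ for every
$x$, and $w\le T_tw\to0$. By (\ref{tilde}) every $\cS_\mu$ is empty, so
comparison holds. $\Box$

\begin{rem}\rm
Uniqueness may hold where Lyapunov functions cannot detect it; compare
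\cite[Section 5.2]{MaT}. Let $\sigma=1$, $y_1=10$ and $y_{n+1}=e^{y_n}$. Take
$b$ odd, Lipschitz and nonnegative on $\R_+$, with $b=0$ on $[y_n,2y_n]$ and
$b(x)=x$ on $[3y_n,y_{n+1}/2]$. Then $\int_0^{2y_n}q\ge y_n$, so uniqueness
holds in $\Pi$. But with $x_0=0$ we have
$G_\kappa(y_{n+1}/2)\le y_{n+1}^{4\kappa}$. Fix $\kappa$ large, and suppose
$\A V\le rV$ and $V\ge c\jb\cdot^p$ with $c>0$, $p>4\kappa$. Comparison on
$[0,y_{n+1}/2]$ gives $G_\kappa-1\le\eps V$ on $\R_+$ for every $\eps>0$,
which is absurd. Since the proof of Corollary \ref{exist} produces such a $V$
from $(a)$, uniqueness for all data does not imply existence for all data.
\end{rem}

\subsection{With bounded nondegenerate noise}

\begin{theo}\label{add}
Assume that $\sigma$ is bounded and $\sigma\sigma^*\ge cI$ with $c>0$. Then
uniqueness fails in $\Pi$ if and only if there is a locally absolutely
continuous path $\gamma:\R_+\to\R^k$ with
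\[
t+\int_0^t|\dot\gamma_s-b(\gamma_s)|^2ds=O(\log\jb{\gamma_t})
\qquad\mbox{as }t\to\infty .
\]
\end{theo}

\pf By Theorem \ref{main}, uniqueness fails if and only if $\lmu(r)<\infty$.
Let $d\Delta=-\Delta\,dt+\beta\,dW$ and $\Delta_0=0$, with $\beta$ bounded and
progressive. It\^o's formula gives
$|\Delta_t|^2+2\int_0^t|\Delta|^2ds\le Ct+2\int_0^t\beta^*\Delta\cdot dW$.
Bounding the last integral as in (\ref{R}), we get
\begin{equation}\label{ou}
|\Delta_t|^2+\int_0^t|\Delta_s|^2ds=O(t)\quad\mbox{a.s.}
\end{equation}

Given a steering, take $\beta=\sigma(Y)$ and $\gamma=Y-\Delta$. Then
$\dot\gamma=b(Y)+\sigma(Y)a+\Delta$, so
$|\dot\gamma-b(\gamma)|\le C(|a|+|\Delta|)$. Conversely, given $\gamma$, solve
for $\Delta$ with $\beta=\sigma(\gamma+\Delta)$. Then $Y=\gamma+\Delta$ is a
steering with $a=\sigma^*(\sigma\sigma^*)^{-1}(Y)(\dot\gamma-\Delta-b(Y))$,
and $|a|\le C(|\dot\gamma-b(\gamma)|+|\Delta|)$.

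In each direction, (\ref{ou}) shows that the new cost is at most a constant
times the old one for large $t$. If the old cost is of the order of the
logarithmic distance, then one of $\jb{Y_t}$, $\jb{\gamma_t}$ grows
exponentially. They differ by $O(\sqrt t)$, so their logarithms are
equivalent. $\Box$

\section{Affine dynamics}

Let $b$ and $\sigma$ be affine, and write the equation in Stratonovich form:
\[
dX=(A_0X+c_0)dt+\sum_{l=1}^d(A_lX+c_l)\circ dB^l .
\]
Then $(X^x_t,1)=M_t(x,1)$, where the random $(k+1)\times(k+1)$ matrices $M_t$
have independent stationary multiplicative increments and moments of all
orders. By submultiplicativity, for $p\ge0$,
\begin{equation}\label{Lam}
\Lambda(p):=\lim_{t\to\infty}\frac1t\log\E\|M_t\|^p
=\inf_{t>0}\frac1t\log\E\|M_t\|^p .
\end{equation}
The function $\Lambda$ is finite and convex, with $\Lambda(0)=0$. It is
nonnegative because $\|M_t\|\ge1$. So either $\Lambda\equiv0$, or for every
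$r>0$ there is a unique $p(r)>0$ with $\Lambda(p(r))=r$, and then $\Lambda<r$
on $[0,p(r))$. Consider the following condition.
\medskip

{\bf N}: there are subspaces $\R^k=V_0\supset V_1\supset\dots\supset V_n=\{0\}$,
invariant under $A_0,\dots,A_d$, and a norm on each $V_j/V_{j+1}$ for which
the $e^{tA_0}$ ($t\ge0$) have norm at most $1$ and the $e^{tA_l}$ ($t\in\R$,
$l\ge1$) are isometries.

\begin{theo}\label{aff}
For affine $b$ and $\sigma$, condition {\bf N} is equivalent to
$\Lambda\equiv0$.
\begin{itemize}
\item[$(i)$] If {\bf N} holds, then (\ref{sys}) has exactly one solution of
polynomial growth, for every $r>0$ and all data satisfying
{\bf H2}--{\bf H3}.
\item[$(ii)$] If {\bf N} fails, then $\lmu(r)=\umu(r)=p(r)<\infty$ for every
$r>0$, and (\ref{sys}) has a continuum of solutions of polynomial growth for
all data satisfying {\bf H2}--{\bf H4}.
\end{itemize}
\end{theo}

Moment exponents of linear equations were studied under hypoellipticity in
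\cite{AOP}; we make no such assumption. The norms below are built in the
manner of Barabanov \cite{Ba}, and the eigenfunction is of the type used for
random matrix products in \cite{GL}.
\medskip

\pf We use the support theorem \cite{SV1}: the support of the law of $M_t$ is
the closure of the set of matrices obtained by replacing $\circ\,dB^l$ with
$u_l\,dt$, for piecewise constant functions $u_l$.

Assume {\bf N}. In a basis adapted to
$\R^{k+1}\supset V_0\supset\dots\supset V_n$, the matrix $M_1$ is block
triangular. By Trotter's formula and the support theorem, its diagonal blocks
have norm at most $1$ a.s. Weighting the blocks by powers of $\eps$, we obtain
operator norms with $\|M_1\|_\eps\le1+C\eps\|M_1\|$. Thus
$\Lambda(p)\le\log\E\|M_1\|_\eps^p\to0$ as $\eps\to0$.

Assume $\Lambda\equiv0$. Let $V\ne\{0\}$ be a subspace of
$\R^k=\R^k\times\{0\}$ invariant under all $A_l$. For $p\ge1$, define a norm
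on $V$ by
\[
N_p(z)=\lambda_p\Big(\int_0^\infty e^{-t}\,\E|M_tz|^pdt\Big)^{1/p},
\]
with $\lambda_p$ chosen so that the maximum of $N_p$ on the unit sphere is
$1$. Then $\E N_p(M_tz)^p\le e^tN_p(z)^p$. Along a sequence $p\to\infty$, the
$N_p$ converge locally uniformly to a seminorm $N\not\equiv0$. For $q\le p$ we
have $\|N_p(M_tz)\|_{L^q}\le e^{t/p}N_p(z)$. Letting $p\to\infty$ and then
$q\to\infty$ gives $N(M_tz)\le N(z)$ a.s. By the support theorem, no
$e^{t(A_0+uA_l)}$ with $t\ge0$, $l\ge1$, $u\in\R$ increases $N$. Take $u=0$,
or $u=s/t$ with $t\to0$. We see that $e^{tA_0}$ does not increase $N$ and that
$e^{sA_l}$ preserves it. So $\ker N$ is an invariant proper subspace of $V$,
and $N$ is a suitable norm on $V/\ker N$. Start from $V=\R^k$ and repeat with
$\ker N$. This proves {\bf N}.

If $\Lambda\equiv0$, condition $(b)$ of Corollary \ref{exist} holds, which
gives $(i)$.

Otherwise let $p=p(r)$. If $\mu<p$ and $w\in\cS_\mu$, then
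$w\le T_nw\le Ce^{-rn}\E\|M_n\|^\mu\jb\cdot^\mu\to0$. So $\cS_\mu$ is empty,
and $\lmu(r)\ge p$. For $s>r$ and $z\in\R^{k+1}$ put
\[
H_s(z)=\int_0^\infty e^{-st}\,\E|M_tz|^pdt,\qquad n_s=\max_{|z|=1}H_s(z).
\]
By (\ref{Lam}), $\E\|M_t\|^p\ge e^{rt}$. Summing over a basis, we get
$n_s\ge c/(s-r)$. The functions $(H_s/n_s)^{1/\max(p,1)}$ are subadditive,
even and bounded by $|z|^{\min(p,1)}$, hence equicontinuous. So along a
sequence $s\downarrow r$, $H_s/n_s$ converges to a continuous function
$H\ge0$, which is even, homogeneous of degree $p$ and not identically zero. We
have $e^{-st}\E H_s(M_tz)=H_s(z)+O(1)$ as $s\downarrow r$. Dividing by $n_s$,
we obtain $e^{-rt}\E H(M_tz)=H(z)$.

Hence $h(x)=H(x,1)$ belongs to $\cH\cap\Pi_p$. It is not zero, since the
multiples of the vectors $(x,1)$ are dense. Thus $\umu(r)\le p$, and Theorem
\ref{all} gives the solutions $v^{ch}$, $c\ge0$. $\Box$
\medskip

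Condition {\bf N} forces $A_1,\dots,A_d$ to have purely imaginary spectrum. So
uniqueness fails for $dX=\kappa(\theta-X)dt+sX\,dB$ with $s\ne0$, however
strong the mean reversion. For an Ornstein--Uhlenbeck process
($A_1=\dots=A_d=0$), real triangularization shows that uniqueness holds
exactly when $A_0$ has no eigenvalue with positive real part.

In general, however, {\bf N} cannot be replaced by a finite test. Recall that
the joint spectral radius $\varrho$ of two square matrices is the limit of the
$j$-th root of the largest norm of their products of length $j$. We use three
known facts.
\begin{itemize}
\item For each $\eps>0$ there is a norm for which both matrices have operator
norm at most $\varrho+\eps$ \cite{RS}.
\item If $\varrho>1$, some product has spectral radius larger than $1$
\cite{BW}.
\item No algorithm decides, for two rational matrices of arbitrary size,
whether $\varrho\le1$ \cite[Theorem 2]{BT}.
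\end{itemize}
Undecidability results of this kind were recently carried over to
continuous-time switched systems \cite{Un}. Here the dynamics do not depend on
the mode, so the products have to be encoded in a single stochastic equation.

\begin{theo}\label{und}
Fix $r>0$ and $m\ge1$, and let $d=1$, $\psi_i=F_i=0$, $g_{ij}=1$. There is no
algorithm which, given $k$ and linear maps $b,\sigma:\R^k\to\R^k$ with
rational entries, decides whether $0$ is the only solution of (\ref{sys}) of
polynomial growth.
\end{theo}

\pf These data satisfy {\bf H4}. By Theorem \ref{aff}, the solution is unique
exactly when {\bf N} holds. Given rational $n\times n$ matrices $Q_+,Q_-$, we
construct dynamics for which {\bf N} holds if and only if
$\varrho(Q_+,Q_-)\le1$.

Let $c(\theta)=(1,\cos\theta,\sin\theta,\dots,\cos3\theta,\sin3\theta)\in\R^7$.
These vectors span $\R^7$, and $c(\theta+t)=e^{tJ}c(\theta)$ for a matrix $J$
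with integer entries. The functions
\[
f_0(\theta)=\cos^2\theta,\qquad
f_\pm(\theta)=\tfrac12\sin^2\theta\,(1\pm\sin\theta)
\]
are nonnegative, have sum $1$, and are rational linear forms in $c(\theta)$.
So there is a rational linear map $\Phi$ on $\R^n\otimes\R^7$ with
\[
\Phi\big(x\otimes c(\theta)\big)=
\big(f_0(\theta)x+f_+(\theta)Q_+x+f_-(\theta)Q_-x\big)\otimes c(0).
\]
It fixes every $x\otimes c(0)$, so $\Phi^2=\Phi$. Take $k=7n$, $A_0=\Phi-I$
and $A_1=I\otimes J$. The corresponding It\^o coefficients
$b=A_0+\frac12A_1^2$ and $\sigma=A_1$ are rational.

Suppose $\varrho\le1$. Given $\eps>0$, choose a norm $N$ on $\R^n$ for which
$Q_\pm$ have norm at most $1+\eps$. Define a norm on $\R^k$ by
\[
\|Z\|=\inf\Big\{\sum_jN(x_j):\ Z=\sum_jx_j\otimes c(\theta_j)\Big\}.
\]
The maps $e^{tA_1}$ are isometries for it, and $\|\Phi\|\le1+\eps$, whence
$\|e^{tA_0}\|\le e^{\eps t}$. By Trotter's formula and the support theorem,
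the restriction of $M_t$ to $\R^k$ has norm at most $e^{\eps t}$ a.s. So
$\Lambda(p)\le\eps p$ for every $\eps>0$, and {\bf N} holds.

Suppose $\varrho>1$. We have $e^{tA_0}=e^{-t}I+(1-e^{-t})\Phi\to\Phi$ as
$t\to\infty$, and
\[
\Phi e^{\pm\pi A_1/2}\big(x\otimes c(0)\big)=Q_\pm x\otimes c(0).
\]
Hence some product of the two matrices $\Phi e^{\pm\pi A_1/2}$ has spectral
radius larger than $1$. Under {\bf N}, every such product would be block
triangular with diagonal blocks of norm at most $1$. So {\bf N} fails. $\Box$

\end{document}
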